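\documentclass[12pt]{article}

\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem*{geo}{Geometric ergodic theorem}

\newcommand{\X}{\mathsf{X}}

\begin{document}

\title{\bf A short proof of the control variate central limit theorem for deterministic sweep Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Berg, Zhu, and Clayton proved a central limit theorem for control variate averages along a Markov chain that cycles through $K$ transition kernels, and found the asymptotic variance and the optimal weights. We give a short proof of their theorem, under the same assumptions and for every initial law. The characteristic function of the sum is expressed through a power of an $L^1$ contraction, and a second order Taylor expansion supplies an approximate eigenfunction of that contraction. No martingale, law of large numbers, or coupling is used, and no other central limit theorem is invoked. Beyond basic measure theory and linear algebra, we quote only the geometric ergodic theorem and L\'evy's continuity theorem.
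\end{abstract}

\section{Introduction\label{sec:intro}}

Markov chain Monte Carlo (MCMC) estimates the mean $\pi(g)$ of a function $g$ under a probability measure $\pi$ from a simulated chain $X_0,X_1,\dots$ whose transitions preserve $\pi$. The basic estimate is
\begin{align}
S_M/M=M^{-1}\sum_{t=0}^{M-1}g(X_t),\label{eq:ordinary}
\end{align}
and its error is described by a central limit theorem (CLT)
\begin{align}
M^{1/2}\{S_M/M-\pi(g)\}\overset{d}{\to}N(0,\Sigma).\label{eq:clt}
\end{align}
A control variate method modifies the summands in~\eqref{eq:ordinary} so as to keep the limit $\pi(g)$ and lower $\Sigma$. To justify such a method, one must prove~\eqref{eq:clt} for the modified sum and determine how $\Sigma$ depends on the modification.

For reversible chains, \citet{dk} built control variates from a basis function and its one-step conditional expectation. Deterministic sweep samplers, which apply $K$ kernels in rotation, are time-inhomogeneous and fall outside that theory. For these samplers, the asymptotic variance of~\eqref{eq:ordinary} was studied by \citet{gmw}, \citet{mdo}, and \citet{andrieu}, and \citet{liqin} proved a CLT and a strong invariance principle under moments of order greater than two. The control variate problem was solved by \citet{bzc}. Their main result, Theorem~1, gives the CLT, its variance, and the optimal weights, for any square integrable basis function and any initial law.

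Here we give a simpler proof of that theorem in full. The original proof approximates $S_M$ by a martingale and verifies the hypotheses of a CLT for martingale arrays. We instead compute the limit of the characteristic function directly. The computation uses the Poisson equation twice, once for $g$ and once for a quadratic term, and otherwise consists of a Taylor expansion and a telescoping sum. It combines the sweep operator of \citet{andrieu}, the Fourier operator of \citet{nagaev}, and the perturbed test functions of \citet{kurtz} and \citet{psv}.

Section~\ref{sec:basics} fixes notation. Section~\ref{sec:results} lists the assumptions, states the theorem, and explains the idea of the proof. Section~\ref{sec:comparisons} compares the argument with earlier ones, and Section~\ref{sec:conclusion} has closing remarks. Complete proofs are in the appendices.

\section{MCMC basics and notation\label{sec:basics}}

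\subsection{$K$-component samplers}

Let $\X$ be a complete separable metric space with Borel $\sigma$-algebra $\mathscr{X}$, let $\pi$ be a probability measure on it, and let $\Pi_1,\dots,\Pi_K$ be probability kernels on $\X$, where $K\geq1$. All functions are measurable. We write $\pi(\phi)=\int\phi\,d\pi$ and $\Pi_k\phi(x)=\int\Pi_k(x,dy)\phi(y)$, and $|\cdot|$ is the Euclidean norm.

Let $\sigma$ be the cyclic permutation $1\mapsto2\mapsto\cdots\mapsto K\mapsto1$. The deterministic sweep chain draws $X_{t+1}$ from $\Pi_{\sigma^t(1)}(X_t,\cdot)$. Expectation is denoted by $E_\nu$ when $X_0\sim\nu$ and by $E_x$ when $X_0=x$. We put
\[
P_k^t=\Pi_k\Pi_{\sigma(k)}\cdots\Pi_{\sigma^{t-1}(k)},
\]
with $P_k^0$ the identity. Thus $P_k^K$ is one full sweep, and its $n$th power is $P_k^{Kn}$.

\subsection{The sweep operator}

A \emph{family} $u=(u_1,\dots,u_K)$ of functions on $\X$ can be regarded as one function on $\X\times\{1,\dots,K\}$. We give this space the probability measure $\mu(u)=K^{-1}\sum_k\pi(u_k)$. The spaces $L^1,L^2$ and the norms $\|\cdot\|_1,\|\cdot\|_2$ refer to $\mu$. Following \citet{andrieu}, define an operator $T$ by
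\begin{align}
(Tu)_k=\Pi_ku_{\sigma(k)},\qquad\text{so that}\qquad(T^tu)_k=P_k^tu_{\sigma^t(k)}.\label{eq:T}
\end{align}
Then $T1=1$. If every $\Pi_k$ preserves $\pi$, Jensen's inequality shows that $T$ is a contraction (has norm at most one) on $L^1$ and on $L^2$.

\subsection{Control variates}

Fix an integrand $g:\X\to\mathbb{R}^d$, a basis function $f:\X\to\mathbb{R}^p$, and $p\times d$ weight matrices $C_1,\dots,C_K$. From now on, $S_M$ is the general control variate sum of \citet{bzc},
\begin{align}
S_M=\sum_{t=0}^{M-1}F_{\sigma^t(1)}(X_t),\qquad F_k=g-C_k^\top f+C_{\sigma(k)}^\top\Pi_kf.\label{eq:SM}
\end{align}
Under the assumptions below, the integral $\Pi_kf(x)$ converges absolutely for $\pi$-a.e.\ $x$. If there are exceptional points, we assign it finite values there in any measurable way, so that $S_M$ is defined for every initial law.

\section{Assumptions and variance reduction results\label{sec:results}}

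\subsection{Assumptions}

The assumptions and their numbering are those of \citet{bzc}, with the drift functions renamed $W_k$. Irreducibility, small sets, and aperiodicity are understood as in \citet{mt}. For each $k=1,\dots,K$, the kernels satisfy:
\begin{enumerate}[label=(A.\arabic*)]
\item\label{A1} (Stationarity) $\pi\Pi_k=\pi$.
\item\label{A2} (Irreducibility) $P_k^K$ is $\psi$-irreducible, for a probability measure $\psi$ common to all $k$.
\item\label{A3} (Geometric drift) $P_k^KW_k\leq\gamma_kW_k+b_kI_{B_k}$ for some $W_k:\X\to[1,\infty)$, some $\gamma_k<1$ and $b_k<\infty$, and some set $B_k$ that is small for $P_k^K$.
\item\label{A4} (Aperiodicity) $P_k^K$ is aperiodic.
\end{enumerate}
The functions satisfy, again for each $k$:
\begin{enumerate}[label=(B.\arabic*)]
\item\label{B1} $\pi(W_k^2)<\infty$.
\item\label{B2} $|g|\leq W_k$.
\item\label{B3} $\pi(g)=0$.
\item\label{B4} $f$ is finite everywhere and $\pi(|f|^2)<\infty$.
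\end{enumerate}

Conditions~\ref{A2}--\ref{A4} enter only through the following standard result \citep[Theorem~15.0.1]{mt}, from which the original proof also starts.

\begin{geo}
Let $P$ be a $\psi$-irreducible, aperiodic kernel with stationary probability measure $\pi$. Suppose that $PW\leq\gamma W+bI_B$, where $W:\X\to[1,\infty)$, $\gamma<1$, $b<\infty$, and $B$ is small. Then there are $R<\infty$ and $\rho\in(0,1)$ such that $|P^n\phi(x)-\pi(\phi)|\leq R\rho^nW(x)$ for all $x\in\X$, all $n\geq0$, and all real $\phi$ with $|\phi|\leq W$.
\end{geo}

Applying this to each $P_k^K$ and taking the largest constants, we have
\begin{align}
|P_k^{Kn}\phi(x)-\pi(\phi)|\leq R\rho^nW_k(x)\qquad\text{whenever }|\phi|\leq W_k.\label{eq:geo}
\end{align}
The bound extends to complex $\phi$: multiply by a constant of modulus one and take real parts.

\subsection{Results}

The variance formula involves the following solutions of a periodic Poisson equation.

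\begin{prop}[{\citealp[Proposition~1]{bzc}}]\label{prop:poisson}
Assume \ref{A1}--\ref{A4} and \ref{B1}--\ref{B3}. For each $k$, the series $\hat g_k=\sum_{t=0}^\infty P_k^tg$ converges absolutely, both $\pi$-a.e.\ and in $L^2(\pi)$, and
\[
\hat g_k-\Pi_k\hat g_{\sigma(k)}=g\qquad\pi\text{-a.e.}
\]
\end{prop}

For vector valued $\phi$ and $\chi$ with coordinates in $L^2(\pi)$, put
\begin{gather}
\Gamma_k(\phi,\chi)=\pi\{\phi\chi^\top-(\Pi_k\phi)(\Pi_k\chi)^\top\},\label{eq:Gamma}\\
U_k=\Gamma_k(f,f),\qquad V_k=\Gamma_k(f,\hat g_{\sigma(k)}).\nonumber
\end{gather}

\begin{thm}[{\citealp[Theorem~1]{bzc}}]\label{thm:main}
Assume \ref{A1}--\ref{A4} and \ref{B1}--\ref{B4}. For every initial law $\nu$, the vector $M^{-1/2}S_M$ converges in distribution to the possibly degenerate normal law $N(0,\Sigma_C)$, where
\begin{align}
\Sigma_C={}&\pi(gg^\top)+K^{-1}\sum_{k=1}^K\sum_{t=1}^\infty\pi\{g(P_k^tg)^\top+(P_k^tg)g^\top\}\label{eq:Sigma}\\
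&+K^{-1}\sum_{k=1}^K\bigl\{C_{\sigma(k)}^\top U_kC_{\sigma(k)}-C_{\sigma(k)}^\top V_k-V_k^\top C_{\sigma(k)}\bigr\}.\nonumber
\end{align}
The weights $\tilde C_{\sigma(k)}=U_k^\dagger V_k$, where $\dagger$ is the Moore--Penrose pseudoinverse, are optimal: $\Sigma_C-\Sigma_{\tilde C}$ is positive semidefinite for all $C_1,\dots,C_K$.
\end{thm}

Both results are proved in Appendix~\ref{app:B}.\footnote{Displays (15) and (16) of \citet{bzc} print $\Pi_{\sigma(t)}$ for $\Pi_{\sigma^t(1)}$ and $P_kg$ for $P_k^tg$. We state the intended formulas, which are the ones derived in their proof.}

The idea is as follows, for $d=1$. The family $h_k=\hat g_k-C_k^\top f$ satisfies $F=h-Th$, so the control variates merely shift the solution of the Poisson equation. The characteristic function of $S_M$ at $\theta$ is obtained by applying the contraction $Lu=e^{i\theta F}Tu$ to the constant $1$, a total of $M$ times. We therefore look for an approximate eigenfunction of $L$ near $1$. Trying $u=1+i\theta h-\theta^2w/2$ gives
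\[
Lu-e^{-\tau\theta^2/2}u=-\tfrac12\theta^2\{h^2-(Th)^2-\tau-(w-Tw)\}+o(\theta^2).
\]
If $\tau=\|h\|_2^2-\|Th\|_2^2$, a second Poisson equation provides a $w$ that makes the braces as small as we wish in $L^1$. The errors of a contraction at most add up. So for $\theta=M^{-1/2}$, we find that $L^M1$ is close to $e^{-\tau/2}$, which is the CLT.

\section{Theoretical comparisons\label{sec:comparisons}}

\subsection{Comparison to \citet{bzc}}

We keep the Poisson solutions $\hat g_k$ of the original proof and, in condensed form, its algebra for the variance and the optimal weights. The change is in the proof of convergence. The original argument splits $S_M$ into a martingale and boundary terms and invokes the martingale array CLT of \citet{hh}. It then applies the law of large numbers for Harris recurrent chains to each of the $K$ subchains three times: for the conditional Lindeberg condition, for the conditional variances, and for the boundary terms. General initial laws are reached through a coupling, which is sketched.

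Lemma~\ref{lem:poisson}(b) and Lemma~\ref{lem:clt} below replace all of these steps, together with the limit theorems that they quote. The boundary terms never arise, and incomplete sweeps need no separate treatment.

\subsection{Comparison to reductions to homogeneous chains}

One can also make the chain homogeneous and cite an existing CLT. \citet{liqin} do this by grouping each sweep into a block. Their CLT assumes a fixed integrand with a moment of order greater than two and a nonsingular limit, so it does not cover Theorem~\ref{thm:main}. The difference in moments matters, since geometric ergodicity and a second moment do not by themselves imply a CLT \citep{haggstrom}.

The closest known route at full strength is to pass to $T$, or to the block chain, and use the theorem of \citet{gl}. That theorem gives the CLT for $h-Ph$ when $h$ is square integrable and $P$ is the kernel of a stationary ergodic chain. Lemma~\ref{lem:clt} is a version of it for arbitrary initial laws, and we claim no novelty for its statement. However, the Gordin--Lif\v{s}ic theorem rests on a martingale decomposition, the CLT for stationary martingale differences \citep{billingsley,ibragimov}, and the ergodic theorem. After citing it, one must still check ergodicity of the enlarged chain and remove the stationary start. Our proof uses the two estimates~\eqref{eq:eigen} and~\eqref{eq:iterate} in place of those three tools.

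\subsection{Discussion}

The operator $L$ goes back to \citet{nagaev}; see \citet{hp} for a modern treatment. The spectral method constructs a true eigenfunction of $L$, which requires a spectral gap on a suitable Banach space and a perturbation theorem. Correcting a test function at first and second order instead is a classical device in the averaging of random evolutions \citep{kurtz,psv}. What we add is the observation that this device, applied to the sweep operator in $L^1$, needs only the second moments that Theorem~\ref{thm:main} provides. Forgetting the initial law by discarding finitely many summands, as we do at the end of Lemma~\ref{lem:clt}, is a standard idea.

\section{Conclusions and discussion\label{sec:conclusion}}

Theorem~\ref{thm:main} follows from the bound~\eqref{eq:geo} by a direct computation with characteristic functions. Since Lemma~\ref{lem:clt} allows any real $h\in L^2$, the same proof covers basis functions that change with the position $k$ in the sweep. Like the original proof, it gives no rate of convergence. A rate would require quantitative control of the Taylor remainders and of the approximation in Lemma~\ref{lem:poisson}(b).

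\newpage
\begin{center}
{\Large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\appendix

Appendix~\ref{app:A} proves two lemmas. Appendix~\ref{app:B} deduces Theorem~\ref{thm:main} and Proposition~\ref{prop:poisson}; the proposition depends only on Lemma~\ref{lem:poisson}(a).

\section{Proofs of Lemmas\label{app:A}}

Both lemmas assume \ref{A1}--\ref{A4} and \ref{B1}. The first solves the Poisson equation for $T$.

\begin{lem}\label{lem:poisson}
Let $q$ be a real family.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $\pi(q_k)=0$ and $|q_k|\leq cW_k$ for all $k$, where $c$ is a constant. Then $\sum_{t\geq0}\|T^tq\|_2<\infty$, and $\hat q=\sum_{t\geq0}T^tq$ satisfies $\hat q-T\hat q=q$.
\item Suppose that $q\in L^1$ and $\mu(q)=0$. Then for every $\varepsilon>0$ there is a real $w\in L^2$ with $\|q-(w-Tw)\|_1\leq\varepsilon$.
\end{enumerate}
\end{lem}

Proof: (a) Let $n=\lfloor t/K\rfloor$ and $W=(W_1,\dots,W_K)$. Since $T$ is a contraction, \eqref{eq:T} and~\eqref{eq:geo} give
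\[
\|T^tq\|_2\leq\|T^{Kn}q\|_2\leq cR\rho^n\|W\|_2 .
\]
This is summable over $t$ by~\ref{B1}. Applying $T$ term by term gives $T\hat q=\hat q-q$.

(b) Truncating and recentering $q$ changes it arbitrarily little in $L^1$, so it suffices to solve $w-Tw=q$ for bounded $q$ with $\mu(q)=0$. The constants $m_k=\pi(q_k)$ sum to zero, so the constants $s_k=m_k+\cdots+m_K$ satisfy $s-Ts=m$. Since $W_k\geq1$, part (a) applies to $q-m$. Add $s$ to the solution that it provides.\qed

\medskip
The second lemma is the limit theorem.

\begin{lem}\label{lem:clt}
Let $h\in L^2$ be real, and let $G$ be an everywhere finite real family with $G=h-Th$ a.e.\ $\mu$. Put $\tau=\|h\|_2^2-\|Th\|_2^2$ and $Y_n=\sum_{t=0}^{n-1}G_{\sigma^t(1)}(X_t)$. Then, for every initial law $\nu$,
\[
E_\nu\exp(iM^{-1/2}Y_M)\to e^{-\tau/2}\qquad\text{as }M\to\infty.
\]
\end{lem}

Proof: Put
\[
\theta=M^{-1/2},\qquad\lambda=e^{-\tau\theta^2/2},\qquad Lu=e^{i\theta G}\,Tu.
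\]
Because $T$ is a contraction on $L^2$ and $L^1$, we have $0<\lambda\leq1$, and $L$ is a contraction on complex $L^1$. On bounded families $L$ is defined at every point, and the Markov property gives
\begin{align}
(L^n1)_1(x)=E_xe^{i\theta Y_n}\qquad(x\in\X,\ n\geq0).\label{eq:FK}
\end{align}

\emph{Step 1: an approximate eigenfunction.} Let $v=h^2-(Th)^2$, so that $v\in L^1$ and $\mu(v)=\tau$. Fix $\varepsilon>0$. By Lemma~\ref{lem:poisson}(b), choose $w$ with $\|v-\tau-(w-Tw)\|_1\leq\varepsilon$, and set
\[
u=1+i\theta h-\tfrac12\theta^2w.
\]
As $M\to\infty$, the following expansions hold in $L^1$:
\begin{align*}
e^{i\theta G}&=1+i\theta G-\tfrac12\theta^2G^2+o(\theta^2),\\
e^{i\theta G}\,Th&=(1+i\theta G)\,Th+o(\theta),\\
e^{i\theta G}\,Tw&=Tw+o(1).
\end{align*}
Indeed, the three remainders, divided by $\theta^2$, $\theta$, and $1$ respectively, tend to zero a.e.\ and are dominated by the integrable functions $G^2$, $2|G\,Th|$, and $2|Tw|$. Multiply the three lines by $1$, $i\theta$, and $-\theta^2/2$, and add. Since $G+Th=h$ and $G^2+2G\,Th=v$, the result is
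\[
Lu=1+i\theta h-\tfrac12\theta^2(v+Tw)+o(\theta^2).
\]
On the other hand, $\lambda u=1+i\theta h-\tfrac12\theta^2(\tau+w)+o(\theta^2)$. Subtracting,
\begin{align}
\|Lu-\lambda u\|_1\leq\tfrac12\varepsilon\theta^2+o(\theta^2).\label{eq:eigen}
\end{align}

\emph{Step 2: iteration.} We have $L^nu-\lambda^nu=\sum_{j=0}^{n-1}\lambda^{n-1-j}L^j(Lu-\lambda u)$. Since $\|u-1\|_1\to0$ and $M\theta^2=1$, it follows that
\begin{align}
\max_{0\leq n\leq M}\|L^n1-\lambda^n\|_1\leq2\|u-1\|_1+M\|Lu-\lambda u\|_1\leq\tfrac12\varepsilon+o(1).\label{eq:iterate}
\end{align}
The left side does not depend on $\varepsilon$, so it tends to zero.

\emph{Step 3: the initial law.} Fix $x\in\X$ and $r=Kj$, where $j\geq1$ is an integer. For $M\geq r$, let $\phi_M=(L^{M-r}1)_1$. Then $|\phi_M|\leq1$, and Step~2 gives
\[
|\pi(\phi_M)-\lambda^{M-r}|\leq K\|L^{M-r}1-\lambda^{M-r}\|_1\to0,
\]
so $\pi(\phi_M)\to e^{-\tau/2}$. A new sweep begins at time $r$, so~\eqref{eq:FK} and the Markov property give $E_xe^{i\theta Y_M}=E_x\{e^{i\theta Y_r}\phi_M(X_r)\}$. As $E_x\phi_M(X_r)=P_1^{Kj}\phi_M(x)$, the bound~\eqref{eq:geo} yields
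\[
|E_xe^{i\theta Y_M}-\pi(\phi_M)|\leq E_x|e^{i\theta Y_r}-1|+R\rho^jW_1(x).
\]
The first term on the right tends to zero as $M\to\infty$, because $Y_r$ is finite. Letting $M\to\infty$ and then $j\to\infty$ shows that $E_xe^{i\theta Y_M}\to e^{-\tau/2}$ for every $x$. Integrate against $\nu$ and use bounded convergence.\qed

\section{Proofs of the Theorem and the Proposition\label{app:B}}

\textbf{Proof of Theorem~\ref{thm:main}}:

\emph{Convergence.} Let $H_k=\hat g_k-C_k^\top f$. By Proposition~\ref{prop:poisson} and~\ref{B4}, the family $H$ is square integrable, and the family $F$ in~\eqref{eq:SM} equals $H-TH$ a.e. For $a\in\mathbb{R}^d$, Lemma~\ref{lem:clt} with $h=a^\top H$ and $G=a^\top F$ gives
\[
E_\nu\exp(iM^{-1/2}a^\top S_M)\to\exp(-a^\top\Sigma_Ca/2),
\]
where we define
\begin{align}
\Sigma_C=\mu\{HH^\top-(TH)(TH)^\top\}=K^{-1}\sum_{k=1}^K\Gamma_k(H_{\sigma(k)},H_{\sigma(k)}).\label{eq:SigmaH}
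\end{align}
The second equality reindexes $\sum_k\pi(H_kH_k^\top)$ by $\sigma$. By L\'evy's continuity theorem, this pointwise convergence of characteristic functions implies $M^{-1/2}S_M\overset{d}{\to}N(0,\Sigma_C)$.

\emph{The variance.} Expand the right side of~\eqref{eq:SigmaH} by bilinearity. The terms containing weights form the second line of~\eqref{eq:Sigma}. The remaining term is~\eqref{eq:SigmaH} with $\hat g$ in place of $H$. Regarding $g$ as the family $(g,\dots,g)$ and using $\hat g=g+T\hat g$, this term is
\[
\mu\{\hat g\hat g^\top-(T\hat g)(T\hat g)^\top\}=\mu\{gg^\top+g(T\hat g)^\top+(T\hat g)g^\top\}.
\]
It equals the first line of~\eqref{eq:Sigma}, because $(T\hat g)_k=\sum_{t\geq1}P_k^tg$ with absolute convergence in $L^2(\pi)$.

\emph{The optimal weights.} On real scalar functions, $\Gamma_k$ is a positive semidefinite symmetric form, since $\Pi_k$ is a contraction on $L^2(\pi)$. If $U_kb=0$, then $\Gamma_k(b^\top f,b^\top f)=0$, and the Cauchy--Schwarz inequality for this form gives $b^\top V_k=0$. The columns of $V_k$ therefore lie in the range of the symmetric matrix $U_k$, so $U_k\tilde C_{\sigma(k)}=U_kU_k^\dagger V_k=V_k$. Substituting this for $V_k$ in~\eqref{eq:Sigma} gives
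\[
\Sigma_C-\Sigma_{\tilde C}=K^{-1}\sum_{k=1}^K(C_{\sigma(k)}-\tilde C_{\sigma(k)})^\top U_k(C_{\sigma(k)}-\tilde C_{\sigma(k)}),
\]
which is positive semidefinite because each $U_k$ is.\qed

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:poisson}}: By~\ref{B2} and~\ref{B3}, Lemma~\ref{lem:poisson}(a) applies to each coordinate of the family $(g,\dots,g)$, for which $(T^tg)_k=P_k^tg$. This gives absolute convergence in $L^2(\pi)$ and the stated equation. It also gives $\sum_t\pi(|P_k^tg|)<\infty$, so the series converges absolutely a.e.\qed

\end{document}
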